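# On recovering a Lyapunov-like or Stein transformation from its game-theoretic values

Claude

*Autonomous unpublished manuscript*

**Abstract.** The value $v(L,e)$ of a linear transformation $L$ relative to a self-dual cone depends on an interior point $e$ of the cone. Gowda and Ravindran proved that $v(L,e)=v(L^T,e)$ when $L$ is Lyapunov-like or Stein-like. We ask whether transposition is the only ambiguity in recovering $L$ from the function $e\mapsto v(L,e)$, assuming that this function is nonzero. On the cone of complex positive semidefinite matrices, we show that it is, both among Lyapunov transformations and among Stein transformations. For Lyapunov-like transformations on a simple Euclidean Jordan algebra, we show that recovery is possible for every $L$ with $L+L^T$ invertible if and only if the algebra is that of real symmetric or complex Hermitian matrices. In rank at least three, it is possible for almost every $L$. On the Lorentz cone of dimension $n\ge3$, almost every Lyapunov-like $L$ with $L+L^T$ positive definite is one of exactly $2^{\lfloor (n-1)/2\rfloor}$ Lyapunov-like transformations having the same values.

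*MSC:* 91A05, 15A29, 17C20

*Keywords:* Value, symmetric cone, Euclidean Jordan algebra, Lyapunov-like transformation, Stein transformation, completely positive map

## 1. Introduction

This paper deals with an inverse problem for zero-sum linear games. Let $K$ be a self-dual cone in a finite dimensional real inner product space $V$. For a linear transformation $L$ on $V$ and a point $e$ in the interior $K^\circ$, Gowda and Ravindran [6] introduced the value

$$v(L,e):=\max_{x\in\Delta(e)}\min_{y\in\Delta(e)}\langle L(x),y\rangle,\qquad \Delta(e):=\{x\in K:\langle x,e\rangle=1\}.$$

We call $v_L:e\mapsto v(L,e)$ the *value function* of $L$.

In general, $L$ and $L^T$ have different values, even when $L$ is a **Z**-matrix. It is shown in [6] that the two values agree for Lyapunov-like and Stein-like transformations. The basic examples are

$$L_A(X):=AX+XA^*\quad\text{and}\quad S_A(X):=X-AXA^*,$$

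acting on the space $\mathcal S^n$ of real symmetric matrices ($A$ real) or the space $\mathcal H^n$ of complex Hermitian matrices ($A$ complex). We ask for a converse:

> *If two such transformations, of the same kind, have the same nonzero value function, must they be equal or transposes of each other?*

The question also has a meaning for dynamical systems. If $A$ is positive stable and $e=CC^*$ with $C$ invertible, then

$$\frac1{v(L_A,e)}=\int_0^\infty\|C^*\exp(-tA)\,C\|_F^2\,dt .$$

So we are asking what the $H_2$-norms of the systems $\dot x+Ax=Cu$, $y=C^*x$ reveal about $A$.

The closest earlier results are those of [6], where the dependence of the value on $e$ is proposed as a topic for study, and those of Gowda [5], who characterizes the completely mixed **Z**-transformations of value zero. Games over more general cones and their relation to conic programming are treated in [3,7,9]. These works pass from the transformation to the game. We know of no earlier result on recovering the transformation from its value function.

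Our main results are the following. In each of them the value is assumed to be nonzero.

- On $\mathcal H^n$, two Lyapunov transformations with the same value function are equal or transposes of each other. The same holds for two Stein transformations (Theorem 3).
- On $\mathcal S^n$, this holds for Lyapunov transformations when $L+L^T$ is invertible for one of the two (Theorem 4).
- The analogous statement for Lyapunov-like transformations fails on every other simple Euclidean Jordan algebra (Theorem 7).
- On a simple algebra of rank at least three, almost every Lyapunov-like transformation is still determined up to transposition (Theorem 5). On Lorentz cones, the ambiguity is exponential in the dimension on a nonempty open set (Theorem 6).

Section 2 collects background material. In Section 3, we describe the pairs of completely positive maps with commuting coefficients that have the same symmetric part. This is applied to $\mathcal H^n$ in Section 4. Section 5 contains general results on Lyapunov-like transformations, which are used for $\mathcal S^n$ in Section 6 and for the other simple algebras in Section 7. The cases that remain open are listed in Section 8.

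## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

Our reference is [4]. From now on, $V$ is a Euclidean Jordan algebra with the trace inner product and $K$ is its cone of squares. Since $e$ is a variable, we denote the unit by $\mathbf 1$.

Up to isomorphism, a simple algebra is one of the following: $\mathcal S^n$, $\mathcal H^n$, the quaternion Hermitian matrices $\mathcal Q^n$ ($n\ge3$), the octonion Hermitian matrices $\mathcal O^3$, or a spin algebra $\mathcal L^n$ of dimension $n\geq5$. We also have $\mathcal L^3\cong\mathcal S^2$ and $\mathcal L^4\cong\mathcal H^2$. In the matrix algebras, each element can be made diagonal by an algebra automorphism, and these automorphisms are orthogonal.

### 2.2. The value function

A transformation $L$ is *Lyapunov-like* if $\langle L(x),y\rangle=0$ for all orthogonal $x,y\in K$. By [12], this holds if and only if

$$L=L_a+D,$$

where $L_a(x)=a\circ x$ and $D$ is a derivation. Here $L_a$ is symmetric, $D$ is skew-symmetric, and $D\mathbf 1=0$. On $\mathcal S^n$ and $\mathcal H^n$, these are exactly the transformations $L_A$; see [5,6].

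A transformation is *Stein-like* if it equals $I-\Lambda$, where $\Lambda$ is a limit of linear automorphisms of $K$. Each $S_A$ is Stein-like. Note that $L_A^T=L_{A^*}$ and $S_A^T=S_{A^*}$.

**Theorem 1.** (See [6, Theorems 5, 7 and 8].) *Let $L$ be Lyapunov-like or Stein-like, and let $e\in K^\circ$.*

(i) *If $L$ is Lyapunov-like, $v(L,e)$ is positive (negative) exactly when $L$ is positive (negative) stable.*

(ii) *If $L=I-\Lambda$ is Stein-like, $v(L,e)$ is positive exactly when $\Lambda$ is Schur stable. It is negative exactly when $\Lambda^{-1}$ exists and is Schur stable.*

(iii) *If $v=v(L,e)\ne0$, then $v=1/\langle L^{-1}(e),e\rangle$, and the only optimal strategy pair is $(vL^{-1}(e),\,vL^{-T}(e))$.*

In particular, the sign of the value does not depend on $e$. As a quadratic form is determined by its restriction to $K^\circ$, we obtain the following.

**Proposition 1.** *Two Lyapunov-like or Stein-like transformations $L$ and $M$ with nonzero values satisfy $v_L=v_M$ if and only if*

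$$L^{-1}+L^{-T}=M^{-1}+M^{-T}.\tag{1}$$

The problem is therefore to recover the skew-symmetric part of $L^{-1}$, up to sign, from its symmetric part.

### 2.3. Completely positive maps

We extend each linear transformation on $\mathcal H^n$ complex linearly to $\mathbb C^{n\times n}$. Its transpose then becomes its adjoint. A finite family $(G_j)$ of matrices is a *Kraus family* for $\Phi$ if

$$\Phi(X)=\sum_jG_jXG_j^*.$$

In this case, $(G_j^*)$ is a Kraus family for $\Phi^T$.

We use the following standard facts [2]. The map $\Phi$ and its Choi matrix $\sum_j\operatorname{vec}(G_j)\operatorname{vec}(G_j)^*$ determine each other, and every positive semidefinite $n^2\times n^2$ matrix arises in this way. Hence all Kraus families for $\Phi$ have the same span, which corresponds to the range of the Choi matrix. Mixing a Kraus family by a unitary matrix does not change $\Phi$.

When $A$ is positive stable or Schur stable, respectively, we have

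$$L_A^{-1}(X)=\int_0^\infty\exp(-tA)X\exp(-tA^*)\,dt,\qquad S_A^{-1}(X)=\sum_{k\ge0}A^kX(A^*)^k .$$

In both cases, the inverse has a Kraus family, and *every such family spans the algebra $\mathbb C[A]$ of polynomials in $A$.*

## 3. Completely positive maps with commuting coefficients

**Theorem 2.** *Suppose that each of $\Phi$ and $\Theta$ has a commuting Kraus family, and that $\Phi+\Phi^T=\Theta+\Theta^T$. Then there are finite, possibly empty, families $\mathcal G_+,\mathcal G_-,\mathcal G_0,\mathcal G_0'$ with the following properties.*

(a) *$\mathcal G_+\cup\mathcal G_-\cup\mathcal G_0$ is a Kraus family for $\Phi$, and $\mathcal G_+\cup\mathcal G_-^*\cup\mathcal G_0'$ is one for $\Theta$. (Unions are taken with repetitions.)*

(b) *Each member of $\mathcal G_+$ commutes with the members of $\mathcal G_-$ and with their adjoints.*

(c) *Each member of $\mathcal G_0\cup\mathcal G_0'$ commutes with the members of all four families and with their adjoints.*

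**Proof.** By adding zero matrices, we may assume that both commuting families have $m$ members. Let $(G_j)$ be the family for $\Phi$. On $\mathcal E=\mathbb R^{2m}$, fix an orthogonal $J$ with $J^2=-I$ and an orthonormal basis $h_1,Jh_1,\dots,h_m,Jh_m$. There is a unique real linear map $\rho:\mathcal E\to\mathcal H^n$ such that

$$\gamma(h):=\rho(h)-i\rho(Jh)$$

satisfies $\gamma(h_j)=G_j$ for all $j$. Since $\gamma(Jh)=i\gamma(h)$, the matrices $\gamma(h)$ commute. For the same reason, $\gamma$ maps every unitary basis of the complex space $(\mathcal E,J)$ to a Kraus family for $\Phi$.

Identify the map $X\mapsto GXG'$ with $G\otimes G'$. Then $\Phi+\Phi^T$ corresponds to

$$\sum_j(G_j\otimes G_j^*+G_j^*\otimes G_j)=2\sum_b\rho(b)\otimes\rho(b),$$

where $b$ runs over a real orthonormal basis of $\mathcal E$. Thus $\Phi+\Phi^T$ determines $\rho\rho^T$. The map $\rho'$ constructed from $\Theta$ therefore equals $\rho O$ for some orthogonal $O$. After changing coordinates by $O$, we see that $\Theta$ is obtained from the *same* map $\rho$ and a second orthogonal complex structure $J'$, through $\gamma'(h):=\rho(h)-i\rho(J'h)$.

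Let $F(h,k):=[\rho(h),\rho(k)]$, a skew-Hermitian matrix. Taking Hermitian parts in $[\gamma(h),\gamma(k)]=0$ and $[\gamma'(h),\gamma'(k)]=0$, we get

$$F(Jh,k)=-F(h,Jk),\qquad F(J'h,k)=-F(h,J'k).\tag{2}$$

The transformation $C:=JJ'+J'J$ is symmetric, commutes with $J$ and $J'$, and has its eigenvalues in $[-2,2]$. By (2), $F(Ch,k)=F(h,Ck)$. So its eigenspaces $\mathcal E_c$ satisfy

$$F(\mathcal E_c,\mathcal E_{c'})=0\qquad(c\ne c').\tag{3}$$

From $(J\mp J')^T(J\mp J')=2I\pm C$, we see that $J'=J$ on $\mathcal E_{-2}$ and $J'=-J$ on $\mathcal E_2$. Hence $\gamma'(h)=\gamma(h)$ on $\mathcal E_{-2}$, and $\gamma'(h)=\gamma(h)^*$ on $\mathcal E_2$.

We claim that $F(\mathcal E_c,\mathcal E_c)=0$ when $|c|<2$. On $\mathcal E_c$, put

$$J'':=(JJ'-J'J)/\sqrt{4-c^2}.$$

This is skew-symmetric, and $(JJ'-J'J)^2=C^2-4I$ gives $(J'')^2=-I$. Thus $J''$ is orthogonal. It anticommutes with $J$. By (2), $F(J''h,k)=-F(h,J''k)$, and so $F(J''h,J''k)=F(h,k)$. The sum $\mu:=\sum_bF(b,Jb)$ over an orthonormal basis of $\mathcal E_c$ does not depend on the basis. Hence

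$$\mu=\sum_bF(J''b,JJ''b)=-\sum_bF(J''b,J''Jb)=-\mu .$$

It follows that $\sum_b[\gamma(b),\gamma(b)^*]=2i\mu=0$.

Now make the commuting matrices $\gamma(b)$ upper triangular by one unitary similarity. The $(1,1)$ entry of the last sum is $\sum_b\sum_{j>1}|\gamma(b)_{1j}|^2$, so the first rows vanish off the diagonal. By induction, every $\gamma(b)$ is diagonal. So is its Hermitian part $\rho(b)$, and the claim follows.

Let $\mathcal G_+$ and $\mathcal G_-$ be the images under $\gamma$ of unitary bases of $\mathcal E_{-2}$ and $\mathcal E_2$. On the sum of the other eigenspaces, choose a $J$-unitary basis and a $J'$-unitary basis, and let $\mathcal G_0$ and $\mathcal G_0'$ be their images under $\gamma$ and $\gamma'$. Then (a) holds by construction, (b) follows from (3), and (c) follows from (3) and the claim. □

**Remark.** The argument for $\mu=0$ is borrowed from hyperkähler geometry, where a two-form of type $(1,1)$ for anticommuting complex structures is known to be trace-free; see [13].

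## 4. The value functions of $L_A$ and $S_A$ on $\mathcal H^n$

**Theorem 3.** *Let $A,B\in\mathbb C^{n\times n}$, and consider the games on $\mathcal H^n$.*

(i) *If $L_A$ has nonzero value, then $v_{L_A}=v_{L_B}$ if and only if $B=A+i\beta I$ or $B=A^*+i\beta I$ for some real $\beta$.*

(ii) *If $S_A$ has nonzero value, then $v_{S_A}=v_{S_B}$ if and only if $B=\zeta A$ or $B=\zeta A^*$ for some $\zeta$ with $|\zeta|=1$.*

*In each case, the two transformations are then equal or transposes of each other.*

**Proof.** The 'if' parts follow from Proposition 1. For the converse, we start from (1). If the values are negative, we replace $A,B$ by $-A,-B$ in (i) and by $A^{-1},B^{-1}$ in (ii). This preserves (1), because $L_{-A}=-L_A$ and $S_A^{-1}+S_{A^{-1}}^{-1}=I$. So we may assume that $A$ and $B$ are positive stable in (i) and Schur stable in (ii).

Let $\Phi$ and $\Theta$ be the inverses of the two transformations, and apply Theorem 2. By Section 2.3,

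$$\mathbb C[A]=\operatorname{span}(\mathcal G_+\cup\mathcal G_-\cup\mathcal G_0),\qquad \mathbb C[B]=\operatorname{span}(\mathcal G_+\cup\mathcal G_-^*\cup\mathcal G_0').\tag{4}$$

Let $\mathcal W$ be the unital $*$-algebra generated by the four families. Its minimal central projections give an orthogonal decomposition $\mathbb C^n=\bigoplus_kN_k$. A subscript $k$ will denote restriction to $N_k$. Each $\mathcal W_k$ is isomorphic to a full matrix algebra, and the members of $\mathcal G_0\cup\mathcal G_0'$ are scalar on each $N_k$. The maps $\Phi$ and $\Theta$ preserve $\operatorname{Hom}(N_l,N_k)$; we call their restrictions $\Phi_{kl}$ and $\Theta_{kl}$.

*Step 1: On each $N_k$, at least one of $\mathcal G_+$ and $\mathcal G_-$ consists of scalars.*

We work on $N_k$. The unital $*$-algebras $\mathcal W_+$ and $\mathcal W_-$ generated by $\mathcal G_+$ and $\mathcal G_-$ commute with each other and together generate $\mathcal W_k$. Suppose that $f\in\mathcal G_+$ and $g\in\mathcal G_-$ are both nonscalar. As they are not central, there are $u\in\mathcal W_+$ and $w\in\mathcal W_-$ with $[u,f]\ne0$ and $[w,g]\neq0$.

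Since $\mathbb C[A]$ is an algebra, (4) gives $fg\in\mathcal W_++\mathcal W_-$. Taking the commutator first with $u$ and then with $w$, we get $[u,f][w,g]=0$. Now $\mathcal W_k$ is spanned by the products $yx$ with $y\in\mathcal W_-$ and $x\in\mathcal W_+$, and

$$[u,f]\,yx\,[w,g]=y\,[u,f][w,g]\,x=0.$$

Thus $[u,f]\,\mathcal W_k\,[w,g]=0$, which is impossible in a full matrix algebra.

We say that $k$ has *type* $+$ (*type* $-$) if some member of $\mathcal G_+$ (respectively, $\mathcal G_-$) is nonscalar on $N_k$. By (4), $A_k$ is nonscalar for these $k$. For all other $k$, both $A_k$ and $B_k$ are scalar.

*Step 2: The two types do not both occur.*

Suppose that $k$ has type $+$ and $l$ has type $-$. By Step 1, each member of the Kraus family for $\Phi$ is scalar on $N_k$ or on $N_l$. Hence

$$\Phi_{kl}(X)=p(A_k)X+Xq(A_l^*)$$

for some polynomials $p$ and $q$.

Let $m_1$ and $m_2$ be the minimal polynomials of $A_k$ and $A_l^*$. Left multiplication by $A_k$ and right multiplication by $A_l^*$ generate an algebra isomorphic to $\mathbb C[x,y]/(m_1(x),m_2(y))$. In this algebra, $p(x)+q(y)$ equals $1/(x+y)$ in case (i) and $1/(1-xy)$ in case (ii).

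Both minimal polynomials have degree at least two. Choose factors $(x-x_1)(x-x_2)$ of $m_1$ and $(y-y_1)(y-y_2)$ of $m_2$. Take the divided difference in $x$ at $x_1,x_2$ and then in $y$ at $y_1,y_2$, using derivatives when nodes coincide. This operation annihilates $p(x)+q(y)$. It also annihilates the product of $m_1(x)$ or $m_2(y)$ with any function that is analytic near the points $(x_r,y_s)$. On our two rational functions, however, it gives

$$\frac{x_1+x_2+y_1+y_2}{\prod_{r,s}(x_r+y_s)}\qquad\text{and}\qquad\frac{1-x_1x_2y_1y_2}{\prod_{r,s}(1-x_ry_s)}.$$

These are nonzero by the respective stability assumptions, a contradiction.

Replacing $B$ by $B^*$ interchanges the roles of $\mathcal G_+$ and $\mathcal G_-$. So we may assume that type $-$ does not occur. Then the members of $\mathcal G_-$, $\mathcal G_0$ and $\mathcal G_0'$ are scalar on every $N_k$, and Theorem 2(a) gives

$$\Phi_{kl}-\Theta_{kl}=\delta_{kl}I\tag{5}$$

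for some scalars $\delta_{kl}$, with $\delta_{kk}$ real. Since $\Phi-\Theta$ is skew-adjoint, every $\delta_{kl}$ is purely imaginary. Thus $\Phi_{kk}=\Theta_{kk}$. This means that $B_k=A_k+i\beta_kI$ with $\beta_k$ real in (i), and that $B_k=\zeta_kA_k$ with $|\zeta_k|=1$ in (ii).

*Step 3: The case where some $A_k$ is nonscalar.*

Fix such a $k$ and any $l$. In (i), let $R(X)=A_kX+XA_l^*$ and $\beta=\beta_k-\beta_l$. The map $R$ is nonscalar and positive stable, and (5) reads

$$i\beta I=\delta_{kl}R(R+i\beta I).$$

If $\beta\ne0$, then $R$ is annihilated by a quadratic whose roots add up to $-i\beta$. At most one root, counted with multiplicity, has positive real part. This forces $R$ to be scalar. Hence $\beta_l=\beta_k$ for every $l$, and $B=A+i\beta_kI$.

In (ii), suppose that $A_l\ne0$, and let $R(X)=A_kXA_l^*$ and $\zeta=\zeta_k\bar\zeta_l$. The map $R$ is nonscalar and Schur stable, and (5) reads

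$$(1-\zeta)R=\delta_{kl}(I-R)(I-\zeta R).$$

If $\zeta\ne1$, then $R$ is annihilated by a quadratic whose roots have product $1/\zeta$. At most one root, counted with multiplicity, lies in the open unit disk, which again forces $R$ to be scalar. Hence $\zeta_l=\zeta_k$ whenever $A_l\ne0$, and $B=\zeta_kA$.

*Step 4: The case where $A_k=\lambda_kI$ and $B_k=\mu_kI$ for all $k$.*

In (i), we have $\operatorname{Re}\lambda_k=\operatorname{Re}\mu_k>0$, and by (5),

$$\operatorname{Re}\frac1{\lambda_k+\bar\lambda_l}=\operatorname{Re}\frac1{\mu_k+\bar\mu_l}.$$

Therefore $|\operatorname{Im}(\lambda_k-\lambda_l)|=|\operatorname{Im}(\mu_k-\mu_l)|$ for all $k,l$. So the two lists of imaginary parts differ by an isometry of the real line, which is the assertion.

In (ii), we have $|\lambda_k|=|\mu_k|<1$. Combining (5) with the identity

$$2\operatorname{Re}\frac1{1-z}=1+\frac{1-|z|^2}{|1-z|^2},$$

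we get $\operatorname{Re}(\lambda_k\bar\lambda_l)=\operatorname{Re}(\mu_k\bar\mu_l)$. So the two lists of points in the plane have the same Gram matrix. They differ by a rotation or a reflection, which is the assertion. □

A quadratic form on $\mathcal H^n$ has $n^2(n^2+1)/2$ coefficients. A dimension count of the kind used by Sontag [11] shows that $O(n^2)$ values already identify the transformation.

**Corollary 1.** *For almost every choice of $r=4n^2+1$ positive definite matrices $e_1,\dots,e_r\in\mathcal H^n$, the following holds. Any two Lyapunov transformations on $\mathcal H^n$ with the same nonzero values at $e_1,\dots,e_r$ are equal or transposes of each other. The same is true for any two Stein transformations.*

**Proof.** Consider the tuples $(A,B,e_1,\dots,e_r)$ for which the two values are nonzero and agree at every $e_j$, while (1) fails. They form a semialgebraic set. For fixed $(A,B)$, each $e_j$ lies in the zero set of a nonzero quadratic form. So the set has dimension at most $4n^2+r(n^2-1)<rn^2$, and its projection to $(e_1,\dots,e_r)$ has measure zero; see [1]. Outside this projection, Proposition 1 and Theorem 3 apply. □

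**Remark.** By Theorem 1(iii), in the setting of Theorem 3 the values determine the two optimal strategies for every $e$, apart from which player uses which.

## 5. Lyapunov-like transformations; some general results

Let $L=L_a+D$ be Lyapunov-like with nonzero value. We say that $L$ is *regular* if $L+L^T=2L_a$ is invertible. We say that $L$ is *determined by its values* if $L$ and $L^T$ are the only Lyapunov-like transformations with value function $v_L$.

The formula for the symmetric part of an inverse that appears in the next proof is well known; see, for example, [8].

**Proposition 2.** *Let $L=L_a+D$ and $M=L_b+D'$ be Lyapunov-like with nonzero values, and let $L$ be regular. Then $v_L=v_M$ if and only if*

$$b=a\quad\text{and}\quad DL_a^{-1}D=D'L_a^{-1}D'.\tag{6}$$

**Proof.** The transformation $\Psi:=L^{-1}+L^{-T}=2L^{-T}L_aL^{-1}$ is invertible, and

$$2\Psi^{-1}=(L_a+D)L_a^{-1}(L_a-D)=L_a-DL_a^{-1}D.$$

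If (1) holds, then $M$ is also regular, and $2\Psi^{-1}=L_b-D'L_b^{-1}D'$. Evaluating at $\mathbf 1$ gives $a=b$, and (6) follows. The same formula shows that (6) implies (1). □

We now write (6) in coordinates. Let $V$ be the algebra of $n\times n$ Hermitian matrices over $\mathbb F$, where $\mathbb F$ is the reals, the complex numbers, the quaternions, or (for $n=3$) the octonions. We may assume that $a=\operatorname{diag}(a_1,\dots,a_n)$. With $E_{ij}$ denoting the matrix units, put

$$f_i:=E_{ii},\qquad x[ij]:=xE_{ij}+\bar xE_{ji},\qquad V_{ij}:=\{x[ij]:x\in\mathbb F\}\quad(i\neq j).$$

Then $\langle x[ij],y[ij]\rangle=2(x,y)$, where $(x,y):=\operatorname{Re}(x\bar y)$. Regularity means that $a_i+a_j\ne0$ for all $i,j$, including $i=j$. On $V_{ij}$, the transformation $L_a^{-1}$ is multiplication by

$$c_{ij}:=2/(a_i+a_j).$$

Since $Df_i=2f_i\circ Df_i$, we can write $Df_i=\sum_{j\ne i}W_{ji}[ji]$. The equation $D\mathbf 1=0$ gives $W_{ij}=-\overline{W_{ji}}$. Let $W$ be the matrix with these entries and zero diagonal, and let $D_W(X):=WX-XW$. Then

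$$D_W=4\sum_{i<j}\big[L_{f_i},L_{W_{ij}[ij]}\big].\tag{7}$$

This holds over the octonions as well, since each triple product in its verification has a real factor. Commutators $[L_p,L_q]$ are derivations [4], so $D_W$ is a derivation. The derivation $D-D_W$ annihilates each $f_i$ and hence preserves each $V_{ij}$.

Matrix multiplication gives

$$D_W(x[jk])\equiv\sum_{i\ne j,k}\Big((W_{ik}\bar x)[ij]+(W_{ij}x)[ik]\Big)\pmod{\operatorname{span}\{f_j,f_k\}}.\tag{8}$$

Let $Q(X,Y):=\langle L_a^{-1}DX,DY\rangle$. Using (8) and the identities $(xy,z)=(y,\bar xz)=(x,z\bar y)$, we find, for distinct $i,j,k$,

$$Q(f_i,f_j)=-2c_{ij}|W_{ij}|^2,\tag{9}$$

$$Q(f_i,x[jk])=2(c_{ij}+c_{ik})\,(W_{ji}W_{ik},\,x).\tag{10}$$

We define $W'$ and $Q'$ from $D'$ in the same way. The second condition in (6) says that $Q=Q'$.

## 6. The value function of $L_A$ on $\mathcal S^n$

The argument of Section 4 does not apply on $\mathcal S^n$, since a completely positive map is not determined by its action on real symmetric matrices. We use Proposition 2 instead.

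**Theorem 4.** *On $\mathcal S^n$, every regular Lyapunov transformation with nonzero value is determined by its values.*

*Equivalently, let $A$ be a real positive or negative stable matrix such that $A+A^T$ and $-(A+A^T)$ have no common eigenvalue. Then, for real $B$, $v_{L_A}=v_{L_B}$ if and only if $B=A$ or $B=A^T$.*

**Proof.** We may assume that the value is positive, and we use the notation of Section 5. The spaces $V_{ij}$ are one-dimensional, so the skew-symmetric map $D-D_W$ is zero; likewise $D'=D_{W'}$. Hence $A=\frac12a+W$ and $B=\frac12a+W'$. Write $W=U+Z$ and $W'=U-Z$. We must show that $U=0$ or $Z=0$. Suppose that neither holds.

Put

$$m(ij,kl):=W_{ij}W_{kl}-W'_{ij}W'_{kl}=2(U_{ij}Z_{kl}+Z_{ij}U_{kl}).$$

Evaluate $Q-Q'=0$ at the pairs $(f_i,f_j)$, $(f_i,1[jk])$, $(f_j,1[jk])$ and $(1[ij],1[kl])$, with all indices distinct. By (8)–(10), we get

$$m(ij,ij)=0,\tag{11}$$

$$(c_{ij}+c_{ik})\,m(ji,ik)=0,\tag{12}$$

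$$\sum_{i\ne j,k}c_{ij}\,m(ji,ik)=0,\tag{13}$$

$$(c_{il}+c_{jk})\,m(ik,jl)+(c_{ik}+c_{jl})\,m(il,jk)=0.\tag{14}$$

In the complete graph on $\{1,\dots,n\}$, give the edge $ij$ the *weight* $a_i+a_j$. Call it *red* if $U_{ij}\ne0$ and *blue* if $Z_{ij}\ne0$. By (11), no edge has both colors. So $m$ is nonzero on a pair of edges exactly when one is red and the other is blue.

We claim that every red edge and every blue edge have opposite weights. For adjacent edges, this follows from (12). Consider two disjoint edges of different colors, on the vertices $i,j,k,l$, and suppose that $s:=a_i+a_j+a_k+a_l\ne0$. The coefficients in (14) are $\frac s2c_{il}c_{jk}$ and $\frac s2c_{ik}c_{jl}$, and both are nonzero. Applying (14) to all orderings of the four vertices, we see that each of their three perfect matchings consists of a red edge and a blue edge.

Consequently, on these four vertices one color forms a star and the other forms a triangle. Each star edge is adjacent to two triangle edges, and these adjacencies join the six edges in a single cycle. By the adjacent case, each star edge has weight opposite to that of each triangle edge. This gives $s=0$, a contradiction, and the claim is proved.

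Thus all red edges have one weight $\sigma$, and all blue edges have weight $-\sigma$. By regularity, $\sigma\ne0$. In matrix form,

$$aU+Ua=\sigma U,\qquad aZ+Za=-\sigma Z.\tag{15}$$

The $(j,k)$ entry of $2(UZ+ZU)=W^2-(W')^2$ is $\sum_im(ji,ik)$. For $j=k$, it vanishes by (11). For $j\ne k$, every nonzero term has $2a_i=-a_j-a_k$ by (12). These terms therefore have a common value of $c_{ij}$, and the sum vanishes by (13). Hence $UZ=-ZU$. On the other hand, (15) gives $[a,UZ]=2\sigma UZ$ and $[a,ZU]=-2\sigma ZU$. It follows that $UZ=ZU=0$.

Assume that $\sigma>0$; otherwise interchange $U$ and $Z$ in what follows. The range $N\neq\{0\}$ of $Z$ is invariant under $Z$, is invariant under $a$ by (15), and is annihilated by $U$. So it is invariant under $A$. On $N$, the matrix $Z$ is skew-symmetric and invertible, and $Z^{-1}aZ=-\sigma I-a$. Taking traces, we get

$$\operatorname{tr}(A|_N)=\tfrac12\operatorname{tr}(a|_N)=-\tfrac14\,\sigma\dim N<0 .$$

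This contradicts the positive stability of $A$. □

## 7. The other simple algebras

In this section, 'almost every' refers to Lebesgue measure on the space of Lyapunov-like transformations.

**Theorem 5.** *On a simple Euclidean Jordan algebra of rank at least three, almost every Lyapunov-like transformation with nonzero value is determined by its values.*

**Proof.** We use the notation of Section 5. We show that a regular $L$ with nonzero value is determined by its values when

$$2a_i+a_j+a_k\ne0,\qquad W_{ij}\ne0,\qquad\operatorname{Re}\big(W_{12}(W_{23}W_{31})\big)\ne0\tag{16}$$

for all distinct $i,j,k$. For almost every $a$, regularity and (16) hold for almost every $D$. The exceptional set in the theorem is semialgebraic, hence measurable, so the theorem will then follow from Fubini's theorem.

Let $Q=Q'$. The first condition in (16) says that $c_{ij}+c_{ik}\ne0$. By (10),

$$W_{ji}W_{ik}=W'_{ji}W'_{ik}\qquad(i,j,k\text{ distinct}).\tag{17}$$

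Put $x=W_{12}$, $y=W_{23}$, $z=W_{31}$, and define $x',y',z'$ similarly. Let $t=yz=y'z'$. The Moufang identity $(xy)(zx)=x(yz)x$ and (17) give $xtx=x'tx'$. Any two elements of $\mathbb F$ generate an associative algebra (see [10] for both facts). So multiplying on the right by $t$ yields $(xt)^2=(x't)^2$. Since $\operatorname{Re}(xt)\ne0$, this square does not lie in $(-\infty,0]$, and it has exactly two square roots in $\mathbb F$. Therefore $x'=\pm x$.

Replacing $M$ by $M^T$ if necessary, we may assume that $x'=x$. Cancelling in (17), we get first $W'_{2k}=W_{2k}$ for all $k$, and then $W'=W$.

The derivation $\Gamma:=D-D'$ now annihilates each $f_i$, and so it preserves each $V_{ij}$. The equation $Q(f_i,\cdot)=Q'(f_i,\cdot)$ gives $\Gamma(L_a^{-1}Df_i)=0$. Hence $\Gamma(W_{ij}[ij])=0$ for all $i\neq j$. By (7) and the identity $[\Gamma,L_p]=L_{\Gamma p}$, the skew-symmetric maps $\Gamma$ and $D_W$ commute.

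For $X\in V_{ij}$ and $Y\in V_{jk}$, with $i,j,k$ distinct, we thus have

$$\begin{aligned}0=Q(X,Y)-Q'(X,Y)&=\langle L_a^{-1}\Gamma X,DY\rangle+\langle L_a^{-1}D'X,\Gamma Y\rangle\\&=c_{ij}\langle\Gamma X,D_WY\rangle+c_{jk}\langle D_WX,\Gamma Y\rangle\\&=(c_{ij}+c_{jk})\langle\Gamma X,D_WY\rangle .\end{aligned}$$

By (8) and $W_{ik}\ne0$, the $V_{ij}$-component of $D_WY$ ranges over all of $V_{ij}$. So $\Gamma X=0$. Thus $\Gamma=0$ and $M=L$. □

Rank two behaves differently.

**Theorem 6.** *Let $n\ge3$. For almost every Lyapunov-like $L$ on $\mathcal L^n$ with $L+L^T$ positive definite, exactly $2^{\lfloor(n-1)/2\rfloor}$ Lyapunov-like transformations have the value function $v_L$.*

**Proof.** The derivations of $\mathcal L^n=\mathbb R\times\mathbb R^{n-1}$ are the maps $0\oplus W$ with $W$ skew-symmetric. Since $L_a$ is positive definite, every $L_a+D'$ is positive stable, and so it has positive value.

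Let $G$ be the lower right $(n-1)\times(n-1)$ block of $L_a^{-1}$, which is positive definite. By Proposition 2, we must count the skew-symmetric $W'$ with $W'GW'=WGW$. Putting $\Omega=G^{1/2}WG^{1/2}$, we see that this is the number of skew-symmetric $\Omega'$ with $(\Omega')^2=\Omega^2$.

For almost every $W$, the eigenvalues of $\Omega$ are distinct. Then $\Omega^2$ has $\lfloor(n-1)/2\rfloor$ distinct negative eigenvalues, each with a two-dimensional eigenspace. As $\Omega'$ commutes with $\Omega^2$, it equals $\pm\Omega$ on each of these planes, and it vanishes on the kernel of $\Omega^2$. Every choice of signs gives a solution. □

**Theorem 7.** *For a simple Euclidean Jordan algebra $V$, the following are equivalent:*

(a) *Every regular Lyapunov-like transformation on $V$ with nonzero value is determined by its values.*

(b) *$V$ is isomorphic to $\mathcal S^n$ or $\mathcal H^n$ for some $n$.*

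**Proof.** Theorems 3 and 4 show that (b) implies (a). By Theorem 6, (a) fails on $\mathcal L^n$ for $n\ge5$. On the remaining algebras, it is enough to find derivations with $D^2=(D')^2$ and $D'\ne\pm D$. Indeed, $I+D$ and $I+D'$ are then regular and positive stable, and they have the same value function by Proposition 2.

Let $q$ be a purely imaginary unit quaternion. On $\mathcal Q^n$, the derivation $D_q(X)=(qE_{11})X-X(qE_{11})$ sends $x[1j]$ to $(qx)[1j]$. It annihilates every $f_i$ and every $V_{jk}$ with $j,k\ne1$.

For $\mathcal O^3$, write an octonion as $u+w\ell$ with quaternions $u,w$, the product being

$$(u+w\ell)(u'+w'\ell)=(uu'-\overline{w'}\,w)+(w'u+w\,\overline{u'})\ell .$$

The maps $u+w\ell\mapsto u+(\exp(tq)w)\ell$ are automorphisms. Differentiating at $t=0$ gives the derivation $u+w\ell\mapsto(qw)\ell$. Applied entrywise, it defines a derivation $D_q$ of $\mathcal O^3$.

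In both algebras, $D_q^2$ does not depend on $q$, while $D_{q'}\neq\pm D_q$ for $q'\neq\pm q$. □

**Remarks.**

(1) On a product of simple algebras, a Lyapunov-like transformation is block diagonal [6, Corollary 1]. By Proposition 1, the problem reduces to the factors, and each block may be transposed separately.

(2) The competitor $M$ cannot be allowed to range over all **Z**-transformations, that is, over all $M$ with $\langle M(x),y\rangle\le0$ for orthogonal $x,y\in K$. Let $D\ne0$ be a derivation. For such $x$ and $y$, the function $t\mapsto\langle\exp(tD)x,y\rangle$ is nonnegative and vanishes at $0$, so $\langle D^2x,y\rangle\ge0$. Hence $M=I-D^2$ is a positive definite **Z**-transformation. It satisfies (1) with $L=I+D$, and so $v_M=v_L$ by [6, Theorem 6].

## 8. Concluding remarks

We have proved a converse of the identity $v_L=v_{L^T}$ for all Lyapunov and Stein transformations of nonzero value on $\mathcal H^n$. We have also found the simple algebras on which the converse holds for all regular Lyapunov-like transformations of nonzero value. The assumption of nonzero value cannot be dropped: by Theorem 1, all Lyapunov-like transformations that are neither positive nor negative stable have the value function $0$.

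Two cases on $\mathcal S^n$ are not settled here, namely the nonregular Lyapunov transformations (which lie on a hypersurface) and the Stein transformations.

- **Conjecture.** *On $\mathcal S^n$, any two Lyapunov transformations, and any two Stein transformations, with the same nonzero value function are equal or transposes of each other.*

Theorem 3 gives this conclusion when the values are also known to agree at the complex positive definite matrices $e$.
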